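# Hedge with the Best Schedule in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of Hedge depends on how its learning rate is lowered over time. Earlier work matches the actual regret of the best *fixed* learning rate up to polylogarithmic factors. We give an algorithm that matches the best nonincreasing *schedule*, chosen after seeing all losses, up to a factor $1+\epsilon$. For $K$ actions and final learning rate $\eta_T$, the additive overhead is the usual term $\ln(K)/\eta_T$ multiplied by $O((\ln\ln K)^{3/2}\ln\ln\ln K)$, a factor that does not depend on the number of rounds. We also show that the exponent $3/2$ is optimal, even if $1+\epsilon$ is replaced by an arbitrary constant.

## 1 Introduction

In *decision-theoretic online learning* [1], a learner repeatedly distributes weight over $K$ actions and then suffers the weighted average of their losses. Its *regret* compares its total loss with that of the best action. The standard strategy is *Hedge*, whose weights decay exponentially in the cumulative losses, at a speed set by the *learning rate*.

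The learning rate is usually lowered as the game goes on. It may be tied to the loss of the best action [2], to the variance of the losses [3], or to the mixability gap [4, 5]. These rules optimise an upper bound on the regret, and on a given sequence another choice may do far better. One would therefore like to compete with the regret that other choices *actually* incur. De Rooij et al. [5] achieve this for the infinite learning rate, up to a constant factor, and Banerjee et al. [6] study the best constant. Koolen et al. [7] compete with all fixed learning rates $\eta$ in a large range, up to a factor polylogarithmic in $K$ and $1/\eta$.

These results leave open whether one can compete with learning rates that change over time. The difference can be polynomial. Take two actions and a large integer $m$, and let exactly one action incur loss 1 in each round. The first action builds up a lead of $\lceil\ln m\rceil$, after which the actions lose in turn for $m$ rounds. The lead is then removed, and they lose in turn for $\sqrt m$ rounds. Finally, the second action loses $m$ times. By the decomposition in Section 2, a fixed rate $\eta\le1$ has regret
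$$\Omega\big(\eta m^{1-\eta}+\eta\sqrt m+\min\{1/\eta,m\}\big)=\Omega(\sqrt m).$$
Using rate 1 until the lead is removed, and rate $m^{-1/4}$ afterwards, gives regret $O(m^{1/4})$.

We construct an algorithm whose regret $R_T$ satisfies, for every schedule $1\ge\eta_1\ge\dots\ge\eta_T>0$ simultaneously,
$$R_T\le(1+\epsilon)R_T(\boldsymbol\eta)+O_\epsilon\big((\ln\ln K)^{3/2}\ln\ln\ln K\big)\frac{\ln K}{\eta_T}.$$
Here $R_T(\boldsymbol\eta)$ is the regret of Hedge with that schedule on the same losses. The schedule may depend on the entire sequence, so the bound covers every rule for lowering the learning rate within $(0,1]$. In the example it gives $O(m^{1/4})$. Conversely, we show that a factor of order $(\ln\ln K)^{3/2}$ is unavoidable. The two bounds differ by $\ln\ln\ln K$, and we do not close this last gap.

The upper bound views the choice of a learning rate as a game with movement costs on a line, a variant of a metrical task system [8, 9]. Guarantees for general $n$-point metrics have overhead $\ln^2n$ [10, 11]. We lower the exponent on the line by using the fact that a Lipschitz path cannot bend much at many scales. This fact also underlies the results of Leighton and Shor [12] and Jones [13]. The lower bound combines it with the idea of racing two copies of a recursive construction, due to Bubeck et al. [14].

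**Outline.** Section 2 reduces the choice of learning rates to a game with movement costs. Section 3 presents the algorithm and its regret bound, and Section 4 gives the lower bound. The main technical lemma is proved in Section 5, and Section 6 lists open questions. The random walk construction needed for the lower bound is in the Additional Material.

## 2 Changing the Learning Rate

**Setting.** There are $K\ge2$ actions. In round $t$ the learner chooses a probability vector $w_t$ and then observes $\ell_t\in[0,1]^K$. With $L_t=\sum_{s\le t}\ell_s$ and $L_t^*=\min_kL_t^k$, the regret is $R_T=\sum_{t\le T}w_t\cdot\ell_t-L_T^*$. We write $\kappa=1+\ln K$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, unless a subscript says otherwise.

**Hedge.** It is convenient to work with the *temperature* $\tau=1/\eta\ge1$. Hedge at temperature $\tau$ plays $w_t^k(\tau)\propto e^{-L_{t-1}^k/\tau}$. With a schedule $\boldsymbol\eta$ it plays $w_t(\tau_t)$, where $\tau_t=1/\eta_t$. Define
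$$M_t(\tau)=-\tau\ln\Big(\tfrac1K\sum_ke^{-L_t^k/\tau}\Big)=\min_w\big\{w\cdot L_t+\tau\,\mathrm{KL}(w\,\|\,\text{uniform})\big\}.$$
The second expression shows that $M_t$ is nondecreasing and $\ln(K)$-Lipschitz, and that $L_t^*\le M_t(\tau)\le L_t^*+\tau\ln K$. Also $M_0=0$.

**The mixability gap.** Van Erven et al. [4] define the mixability gap $\delta_t(\tau)$ by
$$w_t(\tau)\cdot\ell_t=\delta_t(\tau)+M_t(\tau)-M_{t-1}(\tau).\tag{1}$$
Its sum $\Delta_T(\boldsymbol\eta)=\sum_{t\le T}\delta_t(\tau_t)$ determines the regret of a schedule from both sides.

**Lemma 1.** *For every schedule, $|R_T(\boldsymbol\eta)-\Delta_T(\boldsymbol\eta)|\le(\tau_T+\sum_{t<T}|\tau_{t+1}-\tau_t|)\ln K$. For a nonincreasing schedule, the right-hand side may be replaced by $\tau_T\ln K$.*

*Proof.* Summing (1) gives
$$R_T(\boldsymbol\eta)-\Delta_T(\boldsymbol\eta)=\big[M_T(\tau_T)-L_T^*\big]-\sum_{t<T}\big[M_t(\tau_{t+1})-M_t(\tau_t)\big].$$
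The first claim follows from the properties of $M_t$. If the temperatures are nondecreasing, the first bracket and the sum both lie in $[0,\tau_T\ln K]$. ∎

The next lemma allows us to round temperatures down to a grid. A comparison of this kind is also used in [7].

**Lemma 2.** *For $\tau\ge1$ and $\alpha\ge1$,*
$$0\le\delta_t(\tau)\le\mathrm{Var}_{k\sim w_t(\tau)}(\ell_t^k)\le1\qquad\text{and}\qquad\delta_t(\tau/\alpha)\le e^{(\alpha-1)\kappa}\,\delta_t(\tau).$$

*Proof.* We have $\delta_t(\tau)=\tau\ln\mathbb E\,e^{-(\ell_t^k-\mathbb E\ell_t^k)/\tau}$ for $k\sim w_t(\tau)$. The first claim follows from Jensen's inequality and from $e^y\le1+y+y^2$ for $|y|\le1$.

For the second, let $v_s(\tau)\propto e^{-(L_{t-1}+s\ell_t)/\tau}$. Taylor's formula gives
$$\delta_t(\tau)=\frac1\tau\int_0^1(1-s)\,\mathrm{Var}_{v_s(\tau)}(\ell_t)\,ds.$$
Every probability vector $v$ satisfies $v_k^\alpha/\sum_jv_j^\alpha\le K^{\alpha-1}v_k$, so $v_s(\tau/\alpha)\le K^{\alpha-1}v_s(\tau)$ coordinatewise. A variance is a minimum of expected squared deviations, so it grows by at most the same factor. Finally, $\alpha K^{\alpha-1}\le e^{(\alpha-1)\kappa}$. ∎

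**Mixing temperatures.** Our learner chooses a distribution $\pi_t$ on temperatures and plays $w_t=\mathbb E_{\tau\sim\pi_t}w_t(\tau)$. Let $W$ be the earth mover's distance on the real line, which is jointly convex. The *cost* of round $t$ is
$$c_t=\pi_t\cdot\delta_t+\kappa\,W(\pi_t,\pi_{t+1}).\tag{2}$$

**Lemma 3.** *If $\pi_{T+1}$ is supported on $[1,\tau]$, then $R_T\le\sum_{t\le T}c_t+\kappa\tau$.*

*Proof.* By (1) and summation by parts, the learner's loss is
$$\sum_{t\le T}\pi_t\cdot\delta_t+\sum_{t\le T}(\pi_t-\pi_{t+1})\cdot M_t+\pi_{T+1}\cdot M_T.$$
Now use the Lipschitz property of $M_t$ and the upper bound on $M_T$. ∎

## 3 The ScheduleHedge Algorithm

Our main tool concerns the following *line game* on the points $0,\dots,n-1$. In round $t$ the player chooses a distribution $\pi_t$, then sees charges $g_t(x)\in[0,1]$ for all points $x$. The cost of the round is $\pi_t\cdot g_t+W(\pi_t,\pi_{t+1})$.

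**Lemma 4.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $n=2^d\ge1/\epsilon$, and put*
$$h=C\epsilon^{-2}d^{3/2}\ln(d/\epsilon).$$
*The line game has a strategy such that, for every interval $I$ of rounds and every path $(x_t)_{t\in I}$ of total variation $V$, its cost on $I$ is at most*
$$(1+5\epsilon)\sum_{t\in I}g_t(x_t)+4h(n+V).$$

The proof is in Section 5. We run one line game for each octave of temperatures, and join the octaves by projected gradient descent [15] on their costs.

**Lemma 5.** *Suppose strategies $A$ and $B$ have costs (2) in $[0,D]$, and that $\kappa W(\pi_t^A,\pi_t^B)\le D$ for all $t$. For $\sigma\in(0,1]$, play $(1-q_t)\pi_t^A+q_t\pi_t^B$, where $q_1=0$ and $q_{t+1}$ is the projection of $q_t+\sigma(c_t^A-c_t^B)/D$ onto $[0,1]$. On every interval $I$,*
$$\sum_{t\in I}c_t\le(1+4\sigma)\min\Big\{\sum_{t\in I}c_t^A,\sum_{t\in I}c_t^B\Big\}+\frac{3D}\sigma.$$

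*Proof.* By symmetry it suffices to compare with $A$. Convexity of $W$ gives
$$c_t\le c_t^A+q_t(c_t^B-c_t^A)+D|q_{t+1}-q_t|.$$
The optimality condition for the projection gives
$$q_{t+1}(c_t^B-c_t^A)\le\tfrac D\sigma q_{t+1}(q_t-q_{t+1})\le\tfrac D{2\sigma}(q_t^2-q_{t+1}^2).$$
Hence $c_t\le c_t^A+\frac D{2\sigma}(q_t^2-q_{t+1}^2)+2D|q_{t+1}-q_t|$. An upward move of $q$ has size at most $\sigma c_t^A/D$, so $\sum_I|q_{t+1}-q_t|\le1+\frac{2\sigma}D\sum_Ic_t^A$. Summing over $I$ proves the claim. ∎

Let $n=2^d$ be the least power of two with $n\ge\kappa/\epsilon$. Let $H=C'hn$, for a sufficiently large absolute constant $C'$. The range of temperatures grows by a doubling trick. As in [4], the budget is placed on the observed mixability gap, here augmented by the movement cost.

> **Algorithm ScheduleHedge($\epsilon$).** For stages $m=0,1,2,\dots$:
>
> 1. For $i=0,\dots,m$, start a copy $A_i$ of the strategy of Lemma 4. Its point $x$ represents the temperature $\tau=2^i(1+x/n)$ and is charged $2^{-i}\delta_t(\tau)$.
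> 2. Put $B_0=A_0$. For $i=1,\dots,m$, let $B_i$ combine $B_{i-1}$ and $A_i$ by Lemma 5, with $D_i=\kappa2^{i+1}$ and $\sigma_i=\epsilon2^{(i-m)/2}$.
> 3. Play $B_m$ until its cost in this stage reaches $H2^m/\epsilon$.
>
> The cumulative losses $L_t$ are never reset.

Both $B_{i-1}$ and $A_i$ use temperatures in $[1,2^{i+1})$, so the conditions of Lemma 5 hold. Write $\psi(x)=(\ln x)^{3/2}\ln\ln x$.

**Theorem 6.** *Let $\epsilon\in(0,1]$, and run ScheduleHedge($c\epsilon$) for a sufficiently small absolute constant $c$. For all $T$, all losses and all schedules $1\ge\eta_1\ge\dots\ge\eta_T>0$,*
$$R_T\le(1+\epsilon)R_T(\boldsymbol\eta)+C_\epsilon\,\psi(16+\ln K)\,\frac{\ln K}{\eta_T}.$$

*Proof.* We analyse ScheduleHedge($\epsilon$) for small $\epsilon$ and rescale at the end. Let $\Delta(I)=\sum_{t\in I}\delta_t(\tau_t)$.

Suppose that $\tau_t\in[2^i,2^{i+1})$ throughout an interval $I$ within one stage. Rounding down to the grid of $A_i$ gives a monotone path, of variation at most $n$. By Lemma 2, rounding increases each gap by a factor of at most $e^{\kappa/n}\le e^\epsilon$. Since $\kappa/n\le1$, the cost (2) of $A_i$ is at most $2^i$ times its cost in the line game. By Lemma 4, its cost on $I$ is therefore at most
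$$(1+5\epsilon)e^\epsilon\Delta(I)+8hn2^i.$$

Next suppose only that $\tau_t<2^{i+1}$ on $I$. Split $I$ where the schedule reaches $2^i$. Apply Lemma 5 to compare $B_i$ with $B_{i-1}$ on the first part and with $A_i$ on the second. In stage $m$ we have $\prod_i(1+4\sigma_i)\le e^{14\epsilon}$ and $\sum_iD_i/\sigma_i\le7n2^m$. Let $I_m$ be the part of stage $m$ up to round $T$, and let $S_m$ be the cost of $B_m$ on it. Induction on $i$ gives
$$S_m\le(1+O(\epsilon))\Delta(I_m)+H2^m\qquad\text{whenever }\tau_T<2^{m+1}.\tag{3}$$

Put $m^*=\lfloor\log_2\tau_T\rfloor$ and $S=\sum_mS_m$. For $m\le m^*$, the stopping rule gives $S_m\le2H2^m/\epsilon$. If a stage $m>m^*$ has started, the previous stage has used up its budget, so $H2^m\le2\epsilon S_{m-1}$. Together with (3), this yields
$$(1-2\epsilon)S\le(1+O(\epsilon))\Delta_T(\boldsymbol\eta)+4H\tau_T/\epsilon.$$

Let $\bar m$ be the stage containing round $T$. The moves between stages and the last term of Lemma 3 add up to at most
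$$12\kappa2^{\bar m}\le H2^{\bar m}\le\max\{H\tau_T,\,2\epsilon S\}.$$
Thus $R_T\le(1+O(\epsilon))\Delta_T(\boldsymbol\eta)+O(H\tau_T/\epsilon)$. It remains to apply Lemma 1 and to note that $H=O_\epsilon(\psi(16+\ln K)\ln K)$. ∎

Lemma 4 does not require monotone paths, so it also covers schedules that raise the learning rate again.

**Corollary 7.** *Given $\epsilon\in(0,1]$ and $\bar\tau\ge1$, there is an algorithm such that, for all $T$, all losses and all schedules with temperatures in $[1,\bar\tau]$,*
$$R_T\le(1+\epsilon)R_T(\boldsymbol\eta)+C_\epsilon\,\psi(16+\bar\tau\ln K)\Big(\bar\tau+\sum_{t<T}|\tau_{t+1}-\tau_t|\Big)\ln K.$$

*Proof.* Use one line game on the temperatures $1+x\epsilon/\kappa$, with $n$ the least power of two that is at least $\bar\tau\kappa/\epsilon$. Let $y_t=(\tau_t-1)\kappa/\epsilon$. Set $x_t=\max\{0,\lfloor y_t\rfloor-1\}$ in round 1, and again whenever $y_t$ differs by more than 1 from its value at the previous such round. Otherwise keep $x_t=x_{t-1}$. Then $0\le y_t-x_t\le3$, and the variation of $x$ is at most twice that of $y$. Apply Lemmas 1–4 and rescale $\epsilon$. ∎

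## 4 Hard Instances

The lower bound uses fair coin flips, against which all learners do equally well. The work lies in finding a good schedule in hindsight.

Let $X$ be a simple symmetric random walk on $\mathbb Z$. For a fixed site $y$,
$$2(y-X_t)^+-2(-X_t)^+\ \text{ is bounded and has drift }\ \mathbf 1\{X_t=y\}-\mathbf 1\{X_t=0\}.\tag{4}$$
In particular, if the walk starts from $x\in[0,y)$, it makes $2(y-x)$ visits to 0 in expectation before it hits $y$.

Given sites $x_1,\dots,x_N$, put $t_0=0$ and $t_l=\min\{t>t_{l-1}:X_t=x_l\}$. We say that the walk *completes* this sequence at time $t_N$. The following lemma, proved in the Additional Material, finds a short nondecreasing sequence that takes a long time to complete.

**Lemma 8.** *There is an absolute integer $J\ge2$ with the following property. Let $d\ge1$, let $q\ge4$ be even, and start the walk at $x\ge0$. There is an almost surely finite stopping time $\sigma$, which may use independent coins, such that:*

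1. *The expected number of visits to 0 before $\sigma$ is $\Lambda=\rho J^d$, where $(d/400)^2\le\rho<\infty$.*
2. *Almost surely, $\sigma$ is the completion time of some nondecreasing sequence of sites in $\{x+1,\dots,x+qJ^d\}$ whose length is at most $N=\big(J^2q^2/\rho+2e^{-q^2/(8d)}\big)\Lambda$.*

**Theorem 9.** *Let $A\ge1$ and $K\ge K_0(A)$. For all sufficiently large $T$ the following holds. Suppose an algorithm, which may know $T$ and may randomise, guarantees for some $B\ge0$ that*
$$\mathbb ER_T\le A\,R_T(\boldsymbol\eta)+B\,\frac{\ln K}{\eta_T}$$
*for all losses in $\{0,1\}$ and all nonincreasing schedules in $[1/3,1]$. Then*
$$B\ge c\,\frac{(\ln\ln K)^{3/2}}{\sqrt{\ln(2A)}}.$$

*Proof.* Put $\lambda=\ln(K-1)$ and, for a large absolute constant $C_0$,
$$d=\Big\lfloor\frac{\ln\lambda}{8\ln J}\Big\rfloor,\qquad q=2\big\lceil C_0\sqrt{d\ln(2A)}\,\big\rceil,\qquad a=qJ^d,\qquad S=\lfloor\lambda/a\rfloor.$$
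For large $K$ we have $a\le\lambda^{1/4}$ and $S\ge3$.

*The losses.* In each round a fair coin gives loss 1 either to action 1 alone or to all other actions. Then $Y_t=L_t^2-L_t^1$ is a simple random walk. Record $Y/S$ each time $Y$ reaches a multiple of $S$ other than the one last recorded. This gives a simple random walk $X$ started at 0. We call the rounds between two records a *sojourn*.

Wait until $X$ hits $x=\lceil\lambda/S\rceil$, and then until the stopping time of Lemma 8. From that point on, all losses are zero. The expected number of visits of $X$ to 0 before stopping is $\Lambda'=\Lambda+2x$. By (4), no other site has a larger expected number of visits.

*The learner.* Before stopping, every learner has expected loss $1/2$ per round, while $L_t^*=(t-|Y_t|)/2$. Hence $\mathbb ER_T=\mathbb E|Y_T|/2$. Now $\mathbb E|Y_T|$ equals the expected number of visits of $Y$ to 0 before the earlier of $T$ and the stopping time. A sojourn at 0 contains $S$ such visits in expectation. By monotone convergence, for all large $T$,
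$$\mathbb ER_T\ge S\Lambda'/4.\tag{5}$$

*The schedule.* Prefix the sequence of Lemma 8 with $x$. While this sequence waits for the site $x_l$, use the temperature $\tau=x_lS/\lambda\in[1,3]$. The resulting learning rates are nonincreasing, and they depend only on $X$ and the auxiliary coins. The weight of action 1 is $1/(1+e^{-(Y_{t-1}-x_lS)/\tau})$, so Lemma 2 gives
$$\delta_t(\tau)\le e^{-|Y_{t-1}-x_lS|/3}.$$

A sojourn at $X=y$ visits $yS+u$ on average $S-|u|$ times, for $|u|<S$. Conditioning on the whole of $X$ only fixes its exit side, which at most doubles these expectations. Its conditional expected total gap is therefore $O(S)$ if $y=x_l$, and $O(e^{-|y-x_l|})$ otherwise.

The first case occurs at most once for each $l$. In the second case, bound $|y-x_l|$ from below by the distance from $y$ to $[x,x+a]$, and sum over sites. This gives
$$\mathbb E\Delta_T(\boldsymbol\eta)\le C\big(S(N+1)+a\Lambda'\big).$$
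Choose $C_0$ large, and then $K$ large in terms of $A$. Since $q^2/\rho$, $1/\Lambda$ and $a/S$ all tend to zero, the right-hand side is at most $S\Lambda'/(8A)$.

Take expectations in the assumed guarantee, and use Lemma 1 and (5). We obtain
$$3(A+B)\ln K\ge\frac{S\Lambda}8=\frac{Sa\rho}{8q}\ge c\,\frac{\lambda d^2}q.$$
Substituting $d$ and $q$ proves the theorem. ∎

## 5 Proof of Lemma 4

A *word* of length $m$ is a sequence $x=(x_0,\dots,x_m)$ of points with $|x_i-x_{i-1}|\le1$. To *follow* it, play $x_1$ until the charges paid there reach $h$, then play $x_2$ in the same way, and so on. The point $x_0$ is only a reference. Starting later never makes a word finish earlier.

A *plan* is a strategy that can be started in any round and may later stop. It *covers* a word if, for every starting round and all charges, it does not stop before that word would be finished. If two plans cover two words, running them in succession covers the concatenation.

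A plan has *parameters* $(b,y,y',r)$ if it keeps a clock $z_t\in[0,b]$, known at the start of round $t$, with the following properties:

- The clock starts at 0 and equals $b$ once the plan has stopped.
- The cost of round $t$ is at most $z_{t+1}-z_t$. No movement is counted in the plan's last round.
- $\pi_t$ is supported within distance $r$ of $y+(y'-y)z_t/b$.

We call $b$ the *budget* and $r$ the *width*. Plans with equal parameters and similar clock readings are close together, so switching between them is cheap. We exploit this with the exponential perturbations of Kalai and Vempala [16].

**Lemma 10.** *Suppose $N$ plans have parameters $(b,y,y',r)$. Put $\beta=1+\ln N$ and $v=|y'-y|/b$, and assume that $r\ge1$, $r\beta\le b$ and $v^2b\beta\le r$. For every $u\ge18\sqrt{rb\beta}$ there is a plan with parameters $(b+u,y,y',r+2vu)$ that stops when the last of the $N$ plans stops.*

*Proof.* Let $\gamma=\sqrt{rb/\beta}$ and $G=\gamma\beta$, so that $vG\le r$. Draw independent exponential variables $\xi_1,\dots,\xi_N$ with mean $\gamma$. Simulate all the plans, and follow the running plan that minimises $z_t^i-\xi_i$. Call this minimum $\Phi_t$, and let $\zeta_t$ be the least clock among the running plans. Both are nondecreasing. Set both to $b$ once all plans have stopped.

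We first count switches. Consider a round other than the last. Condition on plan $i$ being followed and on the other perturbations. By memorylessness, its lead $Z$ over the other plans stochastically dominates an exponential variable with mean $\gamma$. Let $s$ be the increase of its clock, with $s=\infty$ if it stops. A switch requires $Z\le s$, and $\Phi$ increases by at least $\min\{Z,s\}$. Moreover,
$$\Pr(Z\le s)\le1-e^{-s/\gamma}\le\mathbb E\min\{Z,s\}/\gamma.$$
The total increase of $\Phi$ is at most $b+\max_i\xi_i$. So the expected number of switches is at most $b/\gamma+\beta$.

From now on condition on $\max_i\xi_i\le G$. This event has probability at least $1/2$, so the bound on switches at most doubles. The clock of the followed plan now always lies in $[\zeta_t,\zeta_t+G]$. A round without a switch costs at most $\Phi_{t+1}-\Phi_t$. A round with a switch costs at most
$$1+2r+v(G+\zeta_{t+1}-\zeta_t)\le4r+v(\zeta_{t+1}-\zeta_t).$$

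The new plan plays the average of the followed distributions over the conditioned perturbations. By convexity, its costs are bounded by the increments of
$$z_t=\mathbb E\big[\Phi_t+\max_i\xi_i+4r\cdot(\text{number of switches so far})\big]+v\zeta_t.$$
While the plan is running,
$$0\le z_t-\zeta_t\le G+8r(b/\gamma+\beta)+vb\le18\sqrt{rb\beta}\le u.$$
The same upper bound holds on stopping, when we advance the clock to $b+u$. Finally, every followed plan satisfies $|z_t^i/b-z_t/(b+u)|\le2u/b$, which gives the stated width. ∎

**Bends and budgets.** Let $x$ have length $m=2^j$, where $0\le j\le d$. For $j\ge1$, let $x'$ and $x''$ be its halves, which share the point $x_{m/2}$. Define the *bend* and the *roughness* by
$$a(x)=\big|x_{m/2}-\tfrac12(x_0+x_m)\big|,\qquad\omega(x)=a(x)+\tfrac54\max\{\omega(x'),\omega(x'')\},$$
with $\omega=0$ for words of length 1. Since $a(x)\le m/2$, induction gives $\omega(x)\le4m/3$. Define also
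$$Q(x)=\frac{3(x_m-x_0)^2+\omega(x)^2}m\in[0,5m].$$
Abbreviate the three roughnesses to $\omega,\omega',\omega''$. Direct calculation gives
$$Q(x')+Q(x'')-Q(x)=\frac{12a(x)^2+2\omega'^2+2\omega''^2-\omega^2}m.$$
Using $\omega^2\le9a(x)^2+\frac{225}{128}\max\{\omega',\omega''\}^2$ for the lower bound, and factoring differences of squares for the last inequality, we find
$$\frac{\omega^2}{8m}\le Q(x')+Q(x'')-Q(x)\le\frac{12\omega^2}m,\qquad|Q(x')-Q(x'')|\le12\omega.\tag{6}$$

Let $\theta_j=\max\{d^{-1/2},2^{-j/2}\}$, so that $\theta_{j-1}\le\sqrt2\,\theta_j$ and $\sum_{j=1}^d\theta_j^2\le2$. Put
$$\phi(x)=\theta_j+\frac{\omega(x)}m,\qquad b(x)=hm\Big(1+\frac\epsilon2+\frac\epsilon4\sum_{i=1}^j\theta_i^2\Big)-\frac{\epsilon h}{20}Q(x).$$
Then $d^{-1/2}\le\phi\le3$ and $(1+\epsilon/4)hm\le b(x)\le(1+\epsilon)hm$. By (6) there is an absolute constant $c_1>0$ such that, with $\phi=\phi(x)$,
$$b(x)-b(x')-b(x'')\ge3c_1\epsilon hm\phi^2,\tag{7}$$
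$$\big|b(x')-\tfrac12b(x)\big|+\big|b(x'')-\tfrac12b(x)\big|=O(\epsilon hm\phi).\tag{8}$$

The *type* of $x$ consists of $x_0$, $x_m$ and $\omega(x)$, each rounded down to a multiple of $\epsilon m/d$. Since $1/d\le\phi^2$, these quantities vary by at most $\epsilon m\phi^2$ within a type, and $b$ varies by $O(\epsilon^2hm\phi^2)$. For each length, fix one representative word of each type.

**Claim.** *For each type, with representative $\bar x$, there is a plan with parameters $(b(\bar x),\bar x_0,\bar x_m,2m\phi(\bar x))$ that covers every word of that type.*

We use induction on $j$. For $j=0$ the type determines the word. We follow it, using the charges paid as the clock. This costs at most $h+1\le b(\bar x)$.

For $j\ge1$, put $\phi=\phi(\bar x)$, $u=c_1\epsilon hm\phi^2$ and $b=b(\bar x)-u$. For a word $x$ of the given type, run the plans for the types of $x'$ and $x''$ in succession. The result covers $x$. We verify that it has parameters $(b,\bar x_0,\bar x_m,1.8m\phi)$.

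The move between the two plans costs $O(m)$, which is $O(\epsilon^2hm\phi^2)$ by the choice of $h$. The changes in budget caused by passing to representatives are of the same order. By (7), for small $\epsilon_0$, the two budgets and this move total at most $b$. We run the two clocks in succession, insert the bound on the move between them, and advance to $b$ at the end.

For the width, consider the broken line through $(0,x_0)$, $(b/2,x_{m/2})$ and $(b,x_m)$, as a function of the clock. By (8), the centre lines of the two plans have endpoints that agree with these points up to $O(\epsilon hm\phi)$ in the clock and $O(\epsilon m\phi)$ in position. All slopes are $O(1/h)$, so the centre lines stay within $O(\epsilon m\phi)$ of the broken line. The broken line stays within $a(x)$ of its chord. The width is therefore at most
$$2\max\{\omega',\omega''\}+\theta_{j-1}m+a(x)+O(\epsilon m\phi)\le1.6m\phi+O(\epsilon m\phi)\le1.8m\phi.$$

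As $x$ ranges over the type, its halves have at most $N=O(d/\epsilon)^6$ pairs of types. Apply Lemma 10 to these concatenations, with $r=1.8m\phi\ge1$, $\beta=O(\ln(d/\epsilon))$ and $v=O(1/h)$. The conditions $r\beta\le b$ and $v^2b\beta\le r$ hold by the choice of $h$. The requirement $u\ge18\sqrt{rb\beta}$ holds as soon as
$$h\ge C\beta\epsilon^{-2}\phi^{-3}.$$
This is true because $\phi\ge d^{-1/2}$, and it is the source of the exponent $3/2$. The resulting plan has budget $b(\bar x)$ and width $1.8m\phi+O(\epsilon m\phi)\le2m\phi$. This proves the claim.

**The strategy.** There are $O(d/\epsilon)^3$ types of length $n$. By advancing their clocks on stopping, we can give all their plans the parameters $((1+\epsilon)hn,0,0,n)$. Lemma 10 with $u=\epsilon hn$ combines them into one plan that covers every word of length $n$. We run this plan repeatedly. Each run, including the move to the next, costs at most $(1+3\epsilon)hn$.

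Consider a run that is completed within $I$. Suppose that, during this run, the comparison path pays total charge $F$ and has variation $V'$. For each maximal stay of the path at one point, with total charge $f$, write down that point $\lfloor f/h\rfloor+1$ times. Insert the intermediate points between consecutive stays. This gives a word of length at most $F/h+V'+1$.

By induction over the stays, the letters of a stay are started no earlier than the stay itself and are unfinished when it ends. So the word is unfinished when the run stops. If its length were at most $n$, extending it to length $n$ would contradict covering. Hence
$$F+hV'\ge h(n-1)\ge(1-\epsilon)hn.$$
The run therefore costs at most $(1+5\epsilon)(F+hV')$. At most two other runs meet $I$, and together they cost at most $4hn$. Summing over runs proves Lemma 4. ∎

## 6 Conclusion and Future Work

One algorithm can match every nonincreasing schedule for Hedge in $(0,1]$ up to a factor $1+\epsilon$. The smallest possible overhead is $(\ln\ln K)^{3/2+o(1)}\ln(K)/\eta_T$.

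The remaining factor $\ln\ln\ln K$ comes from the number of types in Section 5, and we do not know whether it is necessary. We have not optimised the dependence on $\epsilon$ or the running time. It would also be interesting to determine what is possible for schedules that start above 1 and pass gradually from Follow-the-Leader to Hedge.

## A Additional Material

*Proof of Lemma 8.* Let $J$ be a sufficiently large multiple of 8. The constants in $O(\cdot)$ below do not depend on $J$. Define
$$\rho_0=J^2q^2,\qquad\rho_i=\rho_{i-1}+\frac{\sqrt{\rho_{i-1}}}{160},\qquad\Lambda_i=\rho_iJ^i.$$
Then $\sqrt{\rho_i}\ge\sqrt{\rho_{i-1}}+1/400$, so $\rho_d\ge(d/400)^2$.

**Courses.** A *course* from $x$ to $x+a$ is a finite-state machine, with its own coins, that starts when the walk is at $x$ and reads the walk's later positions. It stops almost surely, with the walk at $x+a$. Its stopping time is the completion time of a nondecreasing sequence in $\{x+1,\dots,x+a\}$ of bounded length, called its *witness*.

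Each running state has an *active interval* $[s,s']\subseteq[x+1,x+a]$, initially $\{x+1\}$. The state changes only when the walk steps onto a site of this interval. After a change, the new left endpoint lies in $[s,s'+1]$.

Let $U_t$ be the conditional expected number of visits to 0 from time $t$ until the course stops. It is bounded, by (4) and the bound on the witness length. Adding the number of visits before $t$ gives a martingale. For a fixed state, $U$ is a function of the walk's position. It is constant to the right of $s'$, and by (4) it has slope $-2$ on $[0,s)$. We call $\mathbb EU_0$ the *value* of the course.

For $0\le i\le d$, $q/2\le j\le3q/2$ and every start $x\ge0$, we construct a course $\mathcal C(i,j)$ with $a=jJ^i$ and value $\Lambda_i$. While it is running, it will satisfy
$$s'-s\le10J^i,\qquad\Big|U_t-\Lambda_i\frac{x+a-s}a\Big|\le\frac{10\Lambda_i}q\quad\text{whenever }X_t\ge x.\tag{9}$$

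**Straight courses.** Suppose $i=0$ or $|j-q|=q/2$. Put $\mu=\Lambda_i/a\ge2$. For each site $s=x+1,\dots,x+a$ in turn, wait for a random number of visits to $s$. This number is drawn when $s$ becomes active, and is a random rounding of $\mu-1$ with mean $\mu-1$.

In expectation, the first passage to $s$ contains two visits to 0, and each return to $s$ contains one. Every site thus contributes $\mu$, and the value is $\Lambda_i$. The witness has length at most $\Lambda_i$. The error in (9) is at most $\mu+2a\le10\Lambda_i/q$.

**Two chains.** In all other cases, form two chains of $J$ consecutive courses. Chain $A$ consists of $J/2$ copies of $\mathcal C(i-1,j-1)$ followed by $J/2$ copies of $\mathcal C(i-1,j+1)$. Chain $B$ uses the opposite order. Both lead from $x$ to $x+a$ and have value $F=J\Lambda_{i-1}$. Put
$$\nu=\frac{F}{Jq},\qquad g=\sqrt{J^iF}=J^i\sqrt{\rho_{i-1}}.$$
The choice of $\rho_0$ ensures that $2a\le\nu$ and $2\le g\le\nu$. Note that $\Lambda_i=F+g/160$.

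Define the *progress* $u_A,u_B\in[0,1]$ of the chains from the left endpoints of their active intervals:
$$s_A=x+J^i\big(ju_A-\min\{u_A,1-u_A\}\big),\qquad s_B=x+J^i\big(ju_B+\min\{u_B,1-u_B\}\big).$$
Each subcourse accounts for progress $1/J$. For either chain, the induction hypothesis gives three facts:

- Its active interval has length at most $10J^{i-1}$.
- Its progress is nondecreasing, and one step increases $Fu$ by at most $22\nu$.
- Whenever $X_t\ge x$, we have $|U_t-F(1-u)|\le10\nu+2a\le11\nu$.

The term $2a$ allows for the walk being to the left of the current subcourse.

**The race.** Run both chains on the same walk, and let $D_t=U_t^A-U_t^B$. This is a bounded martingale. The active interval of the race is the convex hull of the two active intervals. After every step onto that interval, check whether $|D_t|\ge g$ or $u_A\ge1/2$. At the first time $\vartheta$ at which this happens, keep the chain with the larger $U$ and discard the other. The race has value
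$$F+\tfrac12\mathbb E|D_\vartheta|.\tag{10}$$

Initially, and after every check that does not end the race, $F|u_A-u_B|\le23\nu$. Since the chains change state only at checks, throughout the race
$$|u_A-u_B|=O(1/(Jq)),\qquad\text{and}\qquad|D_\vartheta|=O(\nu).\tag{11}$$
In particular, neither chain stops by time $\vartheta$.

We claim that $\mathbb E|D_\vartheta|\ge g/80$. This is immediate if $\Pr(|D_\vartheta|\ge g)\ge1/2$. Otherwise $u_A(\vartheta)\ge1/2$ with probability at least $1/2$. Let $\vartheta'$ be the earlier of $\vartheta$ and the first time at which $u_A\ge1/4$. At both $\vartheta'$ and $\vartheta$ the walk is in $[x,x+a]$. The expected number of visits to 0 during $[\vartheta',\vartheta)$ is therefore
$$\mathbb E\big[U^A_{\vartheta'}-U^A_\vartheta\big]\ge F/8-O(\nu).\tag{12}$$

During $[\vartheta',\vartheta)$, (11) gives $s_B-s_A\ge J^i/2-O(J^{i-1})$. Consider the $J^i/8$ moving sites
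$$y_t=s_A(t)+l,\qquad J^i/8\le l<J^i/4.$$
Each lies, together with its two neighbours, strictly between the two active intervals.

Apply (4) with $y_t$ in place of $y$. The process in (4) is nonnegative, and is at most $2a$ at time $\vartheta'$. Since $y_t$ is nondecreasing, its motion adds at most $2a$ to the process. By (12), the expected number of visits to each moving site during $[\vartheta',\vartheta)$ is thus at least
$$F/8-O(\nu)-4a\ge F/10.$$
Together, the moving sites receive at least $J^iF/80=g^2/80$ visits in expectation.

At each such visit $|D_t|<g$. The next step leaves $U^A$ unchanged and changes $U^B$ by $\pm2$ with equal probabilities. Define
$$f(D)=\begin{cases}D^2/(4g),&|D|\le2g,\\|D|-g,&|D|>2g.\end{cases}$$
This function is convex and satisfies $0\le f(D)\le|D|$. So $f(D_t)$ is a submartingale, and its drift at each of these visits is $1/g$. It follows that $\mathbb E|D_\vartheta|\ge\mathbb Ef(D_\vartheta)\ge g/80$, as claimed.

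**Completing the induction.** By (10), the race has value at least $\Lambda_i$, whereas chain $A$ alone has value $F\le\Lambda_i$. Let $\mathcal C(i,j)$ choose between them with an initial coin, biased to make the value exactly $\Lambda_i$. Its witness is that of the surviving chain. The rules for active intervals are inherited from the chains.

It remains to check (9). Let $u$ be the progress of a chain that has not been discarded. By (11), the active interval has length at most $J^i+O(J^{i-1})$, and
$$|s-x-au|\le J^i/2+O(J^{i-1}).$$
During the race, $U_t$ is the average of $U_t^A$ and $U_t^B$ plus half the conditional expectation of $|D_\vartheta|$. Hence $U_t=F(1-u)+O(\nu)$ whenever $X_t\ge x$, and the same holds when one chain runs alone. Since $\Lambda_i-F\le\nu$, the error in (9) is at most
$$\frac{\Lambda_i}{2j}+O\Big(\frac{\Lambda_i}{Jq}\Big)\le\frac{10\Lambda_i}q.$$

**The length of the witness.** Let $J^iN(i,j)$ be the largest witness length of $\mathcal C(i,j)$. For a straight course, $N(i,j)\le\rho_i$. Otherwise, whichever chain survives,
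$$N(i,j)\le\tfrac12N(i-1,j-1)+\tfrac12N(i-1,j+1).$$
Unrolling this recursion from $(d,q)$ makes $j$ perform a simple random walk for at most $d$ steps, stopped at distance $q/2$ from its start. By Hoeffding's maximal inequality, it reaches that distance with probability at most $2e^{-q^2/(8d)}$. Therefore
$$N(d,q)\le\rho_0+2\rho_d\,e^{-q^2/(8d)}.$$
The stopping time of $\mathcal C(d,q)$ has both required properties, with $\rho=\rho_d$. ∎
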